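# A short proof of the consistency of forward variable selection for ultra-high dimensional quantile regression models

Claude

*Autonomous unpublished manuscript*

**Abstract** Honda and Lin (2023) showed that their forward procedures for quantile regression make progress while a relevant covariate is missing, reach the true model, and then stop. We give a short, self-contained proof of all three results. Its only probabilistic step is an elementary exponential bound applied to a finite set of coefficient vectors. The rest is convexity. No expansion of the sample loss, sample eigenvalue bound, or empirical process theorem is needed. The proof also removes several assumptions and allows weaker signals.

**Keywords** Forward procedure · Check function · Convexity · Screening consistency · Stopping rule

## 1 Introduction

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of a pair $(Y,X)$ that follows the quantile regression model of Koenker and Bassett (1978),

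$$Y=X^T\beta^*+\epsilon,\qquad \mathrm E\{\psi_\tau(\epsilon)\mid X\}=0,\qquad X\in\mathbb R^p. \tag{1}$$

Here $\psi_\tau(t)=\tau-I(t\le0)$, and $\rho_\tau(t)=t\psi_\tau(t)$ is the check function. The dimension $p$ may be exponential in a power of $n$. The aim is to find a set of at most $K_n$ indices that contains $\mathcal M=\{j:\beta_j^*\ne0\}$.

Forward procedures build such a set one index at a time. See Wang (2009) and Ing and Lai (2011) for mean regression, and Zheng et al. (2020) for generalized linear models. For quantile regression, Ma et al. (2017), Kong et al. (2019), and Chen and Lee (2024) select by measures of partial association. Related information criteria are studied by Lee et al. (2014) and Yang et al. (2026).

Honda and Lin (2023), hereafter HL, select by the check loss itself. Their main result consists of three theorems: the loss falls substantially at each step while $\mathcal M$ is not covered, the stopping rule acts at the right step, and $\mathcal M$ is covered within $K_n$ steps. Theirs is the only proof of these theorems known to us. It uses four lemmas proved in a supplement. For the stopping rule it also needs a uniform quadratic expansion of the sample loss, the block inversion of a weighted sample Gram matrix, and further concentration bounds for the resulting terms.

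We derive all three theorems from one deviation bound, which we prove from the inequality $e^z\le1+z+z^2$ for $|z|\le1$. Two observations make this possible. First, the stopping threshold is proportional to the model size. It therefore exceeds the overfit of the *whole* enlarged model, and the contribution of the new covariate need not be isolated. This removes the expansion and the matrix algebra. Second, a single convex combination transfers a descent step from the population coefficient to the fitted one, at a cost quadratic in the estimation error.

The underlying devices are known. The linear lower bound (18) on the population loss follows the idea of Lemma 4 in Belloni and Chernozhukov (2011). Localizing a minimizer by convexity is standard; see Hjort and Pollard (1993), van de Geer (2008), and Chinot et al. (2020). Rates like that in our Lemma 3 were obtained for penalized estimators by Belloni and Chernozhukov (2011), using contraction and chaining, and by Chen and Lee (2023), using Bousquet's inequality. A finite net replaces those tools here; HL use such a net for the remainder of their expansion. Our Lemma 1(ii) is a version of their Lemma 1, and the summation of gains in Theorem 3 follows Wang (2009) and HL. Everything we use is proved below.

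Section 2 gives the setting and the results. Section 3 contains the proofs, and Section 4 concludes.

## 2 Forward selection procedures

### 2.1 Notation

As in HL, the coordinates of $X$ satisfy $X_1\equiv1$ and $\mathrm E X_j^2=1$, and $p_n=p\vee n$. We take $n\ge3$ and $2\le K_n\le p$. Throughout, $S$ denotes a subset of $\{1,\dots,p\}$ with $1\in S$ and $|S|\le K_n$. We call $S$ *underfitted* if $\mathcal M\not\subset S$.

Write $X_S=(X_j)_{j\in S}$. Let $\mathbb R^S$ be the space of vectors in $\mathbb R^p$ that vanish outside $S$, and let $e_j$ be the $j$th coordinate vector. Put

$$L_n(\beta)=\frac1n\sum_{i=1}^n\rho_\tau(Y_i-X_i^T\beta),\qquad L(\beta)=\mathrm E\,\rho_\tau(Y-X^T\beta),\qquad \|u\|^2=\mathrm E(X^Tu)^2. \tag{2}$$

The function $\rho_\tau$ is convex and 1-Lipschitz, and $\beta^*$ minimizes $L$. Only differences of $L$ occur below, so if $\mathrm E|Y|=\infty$ one may subtract $\rho_\tau(Y)$ inside the expectation.

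Let $\beta_S^*$ and $\widehat\beta_S$ minimize $L$ and $L_n$ over $\mathbb R^S$, with $\beta_S^*=\beta^*$ when $\mathcal M\subset S$. For $j\notin S$, let $h_{jS}^*$ minimize $L(\beta_S^*+he_j)$ and let $\widehat h_{jS}$ minimize $L_n(\widehat\beta_S+he_j)$ over $h\in\mathbb R$. Ties may be broken in any way.

### 2.2 Forward selection procedures

Each procedure of HL starts from $S_0=\{1\}$ and obtains $S_{k+1}$ from $S=S_k$ by adding one index $j\notin S$.

- **FR** minimizes $L_n(\widehat\beta_{S\cup\{j\}})$ over $j$.
- **SC** minimizes $L_n(\widehat\beta_S+\widehat h_{jS}e_j)$ over $j$.
- **gSC($m_0$)** applies the criterion of FR to the $m_0$ indices ranked best by SC.

We call $S_0,S_1,\dots$ the *path*; note that $|S_k|=k+1$. While $|S_k|<K_n$, the procedure moves on from $S_k$ if

$$L_n(\widehat\beta_{S_k})-L_n(\widehat\beta_{S_{k+1}})>\xi_n|S_k|\frac{\log p_n}{n}. \tag{3}$$

Otherwise it stops and returns $\widehat{\mathcal M}=S_k$. HL take $\xi_n\to\infty$.

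Each procedure has a best index of SC among its candidates, and refitting cannot increase the loss. Hence all three satisfy

$$L_n(\widehat\beta_{S_{k+1}})\le\min_{j\notin S}L_n(\widehat\beta_S+\widehat h_{jS}e_j),\qquad S=S_k. \tag{4}$$

### 2.3 Assumptions

The following assumptions are in force throughout, and each is among those of HL. The positive constants $X_M,D_h,f_0,f_1,\delta,\phi$ do not depend on $n$, $S$, or $j$. The signal level $\kappa_{LB}>0$ may tend to zero.

**Assumption LB** Every underfitted $S$ has an index $j\in\mathcal M\setminus S$ with $|\mathrm E\{X_j\psi_\tau(Y-X^T\beta_S^*)\}|>\kappa_{LB}$.

**Assumption B** We have $|X_j|\le X_M$ for all $j$, and $|h_{jS}^*|\le D_h$ for underfitted $S$ and $j\notin S$.

**Assumption FY** The conditional densities of $Y$ satisfy the following bounds.

1. If $S$ is underfitted and $j\notin S$, then $f_0\le f_Y(y\mid X_S,X_j)\le f_1$ for $|y-X^T\beta_S^*|\le D_hX_M+\delta$.
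2. If $\mathcal M\subset S$, then $f_0\le f_Y(y\mid X_S)\le f_1$ for $|y-X^T\beta_S^*|\le\delta$.

**Assumption X** The smallest eigenvalue of $\mathrm E(X_SX_S^T)$ is at least $\phi$.

Averaging over $X_j$ in FY(1) shows that the bounds in FY(2) hold for every $S$. Put $D_X=X_M/\sqrt\phi$. Since $X_1\equiv1$, we have $\phi\le1\le X_M\le D_X$. The Cauchy–Schwarz inequality gives

$$|X^Tu|\le D_X|S|^{1/2}\|u\|\qquad\text{if }u\in\mathbb R^S\text{ or }u=he_j. \tag{5}$$

### 2.4 Theoretical results

For underfitted $S$, the best population gain along one coordinate is

$$G_S=\max_{j\notin S}\{L(\beta_S^*)-L(\beta_S^*+h_{jS}^*e_j)\}.$$

Let $D_*>0$ be any constant such that

$$G_S\ge D_*\kappa_{LB}^2\qquad\text{for all underfitted }S. \tag{6}$$

This is not a further assumption: Lemma 1 shows that $D_*=1/(2f_1)$ always qualifies. Fix any $D_{LB}\in(0,D_*)$ and put $D_1=800/f_0+7D_X$. Our growth conditions are

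$$K_n^2\,\frac{\log p_n}{n}\le c \tag{7}$$

and

$$K_n\,\frac{\log p_n}{n}\le c\,\kappa_{LB}^2. \tag{8}$$

Here $c>0$ is a sufficiently small constant that depends only on $D_*$, $D_{LB}$, and the constants in Sect. 2.3. Under (7), Lemma 2 provides a single event $\Omega_n$ with $\mathrm P(\Omega_n)\ge1-2/(p_n-1)\to1$. All the conclusions hold on this event.

**Theorem 1** *Suppose that (7) and (8) hold. On $\Omega_n$, every underfitted $S$ with $|S|<K_n$ satisfies*

$$L_n(\widehat\beta_S)-\min_{j\notin S}L_n(\widehat\beta_{S\cup\{j\}})\ \ge\ L_n(\widehat\beta_S)-\min_{j\notin S}L_n(\widehat\beta_S+\widehat h_{jS}e_j)\ \ge\ D_{LB}\kappa_{LB}^2.$$

The second theorem justifies the stopping rule.

**Theorem 2** *Suppose that (7) holds. On $\Omega_n$, FR and SC behave as follows whenever $|S_k|<K_n$.*

*(i) If $\mathcal M\not\subset S_k$, (8) holds, and $D_{LB}\kappa_{LB}^2>\xi_n|S_k|\log p_n/n$, the procedure does not stop at $S_k$.*

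*(ii) If $\mathcal M\subset S_k$ and $\xi_n\ge2D_1$, the procedure stops on reaching $S_k$.*

The third theorem gives screening consistency. Let $\Delta=L(\beta_{S_0}^*)-L(\beta^*)$.

**Theorem 3** *Suppose that (7) and (8) hold and that*

$$\frac{3\Delta}{2D_{LB}\kappa_{LB}^2}<K_n-2. \tag{9}$$

*On $\Omega_n$, the paths of FR and SC satisfy $\mathcal M\subset S_k$ for some $k\le K_n-2$. If also $2D_1\le\xi_n\le nD_{LB}\kappa_{LB}^2/(K_n\log p_n)$, then $\widehat{\mathcal M}$ is the first such $S_k$.*

**Corollary 1** *Theorems 2 and 3 hold for gSC($m_0$) with any $m_0\ge1$.*

**Remark 1** These statements contain Theorems 1–3 and Corollary 1 of HL. Their condition (18) implies $D_{U2}|S|\sqrt{\log p_n/n}\le D_{LB}\kappa_{LB}^2/2$ for $|S|<K_n$. Here $D_{U2}$ is an unspecified constant from an upper bound, and so may be enlarged. Taking $|S|=K_n-1\ge K_n/2$ gives

$$K_n\sqrt{\log p_n/n}\le(D_{LB}/D_{U2})\,\kappa_{LB}^2.$$

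Assumption LB forces $\kappa_{LB}\le1$, so (7) and (8) follow once $D_{U2}\ge D_{LB}/\sqrt c$. Under their condition (19) or (20) the left side tends to zero, and then any $D_{U2}>0$ suffices for large $n$. If no set is underfitted, only Theorem 2(ii) has content, and their (20) gives (7) directly.

The constant $D_{LB}$ of HL is an unspecified constant for which the population gain is at least $D_{LB}\kappa_{LB}^2$. Ours has this property, and with it all their statements hold as printed. If one uses $D_*$ itself as their constant, the choice $D_{LB}=3D_*/4$ here still gives their Theorems 1 and 3. For non-stopping, their proof covers thresholds below $D_*\kappa_{LB}^2/2$, while Theorem 2(i) covers thresholds below any fixed proper fraction of $D_*\kappa_{LB}^2$.

**Remark 2** We do not need the Lipschitz condition FY(3) of HL, their Assumption X(2), their upper eigenvalue bound, or the factor $(\log n)^{7/2}$ in their condition (20). Weaker signals are also allowed. Let $\log p_n\asymp n^{\gamma_1}$, $\kappa_{LB}\asymp n^{-\gamma_2}$, and $\Delta\asymp1$, and let $K_n$ be a large multiple of $\kappa_{LB}^{-2}$. Their condition (21) requires $\gamma_1+8\gamma_2<1$, whereas our (7)–(9) hold when $\gamma_1+4\gamma_2<1$.

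## 3 Lemmas and proofs

For each $S$, put

$$r=\sqrt{\frac{|S|\log p_n}{n}},\qquad R(u)=L(\beta_S^*+u)-L(\beta_S^*),\qquad \widehat R(u)=L_n(\beta_S^*+u)-L_n(\beta_S^*).$$

Both functions are convex and vanish at $0$, and $R\ge0$ on $\mathbb R^S$. We use three vectors:

$$\widehat u=\widehat\beta_S-\beta_S^*,\qquad w=\beta_{S_0}^*-\beta_S^*,\qquad v=h_{jS}^*e_j.$$

In the last of these, $j$ attains the maximum defining $G_S$, so that $R(v)=-G_S$. We set $v=0$ if $\mathcal M\subset S$. The vectors $v$ and $w$ are not random, and $w\in\mathbb R^S$.

Fix $\theta\in(0,1)$ with $(1-\theta)^2D_*>D_{LB}$. Condition (7) gives $|S|^{1/2}r\le\sqrt c$, so we may take $c$ small enough that

$$D_1D_X|S|^{1/2}r\le\theta\min(1,\delta)\qquad\text{for all }S. \tag{10}$$

The letter $C$ denotes constants that depend only on $\theta,f_0,f_1,D_X$.

### 3.1 Technical lemmas

The three lemmas are proved in Sect. 3.3. The first concerns only the population loss.

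**Lemma 1** *(i) If $u\in\mathbb R^S$ and $D_X|S|^{1/2}\|u\|\le\delta$, then $f_0\|u\|^2/2\le R(u)\le f_1\|u\|^2/2$.*

*(ii) If $S$ is underfitted, then $G_S\ge f_0\|v\|^2/2$ and $G_S\ge\kappa_{LB}^2/(2f_1)$.*

The second is the only probabilistic step.

**Lemma 2** *Under (7), there is an event $\Omega_n$ of probability at least $1-2/(p_n-1)$ on which, for every $S$,*

$$|\widehat R(u)-R(u)|\le5r\|u\|+7D_Xr^2 \tag{11}$$

*for all $u\in\mathbb R^S$ with $\|u\|\le1$, and also for $u=v$ and $u=w$.*

The third follows from the first two by convexity.

**Lemma 3** *Under (7), on $\Omega_n$, every $S$ satisfies*

$$\|\widehat u\|\le D_1r,\qquad \widehat R(\widehat u)\ge-D_1r^2, \tag{12}$$

*and*

$$\widehat R(w)\le\tfrac54\Delta+D_1r^2. \tag{13}$$

### 3.2 Proofs of Theorems 1–3

We work on $\Omega_n$.

**Proof of Theorem 1** The first inequality holds because refitting cannot increase the loss. For the second, convexity gives

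$$\widehat R\big(\widehat u+(1-\theta)v\big)\le\theta\,\widehat R(\widehat u/\theta)+(1-\theta)\,\widehat R(v). \tag{14}$$

By (12), $\|\widehat u/\theta\|\le D_1r/\theta$. By (10), both Lemma 1(i) and (11) apply to $\widehat u/\theta$, so $\widehat R(\widehat u/\theta)\le Cr^2$. By (11), Lemma 1(ii), and the arithmetic–geometric mean inequality,

$$\widehat R(v)\le-G_S+5r\sqrt{2G_S/f_0}+7D_Xr^2\le-(1-\theta)G_S+Cr^2.$$

Inserting these bounds in (14) and using (12), we get

$$L_n(\widehat\beta_S)-L_n\big(\widehat\beta_S+(1-\theta)v\big)=\widehat R(\widehat u)-\widehat R\big(\widehat u+(1-\theta)v\big)\ge(1-\theta)^2G_S-Cr^2.$$

By (6) and (8), the right side is at least $\{(1-\theta)^2D_*-Cc\}\kappa_{LB}^2$. For small $c$ this is at least $D_{LB}\kappa_{LB}^2$. Since $v$ is a multiple of some $e_j$ with $j\notin S$, the theorem follows. □

**Proof of Theorem 2** Part (i) follows from Theorem 1 and (4). For (ii), apply (12) to $S=S_{k+1}$, for which $\beta_S^*=\beta^*$. Since $\beta^*\in\mathbb R^{S_k}$,

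$$L_n(\widehat\beta_{S_k})-L_n(\widehat\beta_{S_{k+1}})\le L_n(\beta^*)-L_n(\widehat\beta_{S_{k+1}})\le D_1(|S_k|+1)\frac{\log p_n}{n}.$$

Thus (3) fails when $\xi_n\ge2D_1$. □

**Proof of Theorem 3** Put $k=K_n-2$, which is at least $1$ by (9). Suppose that $S=S_k$ is underfitted. Then so are $S_0,\dots,S_{k-1}$, and summing their gains by Theorem 1 and (4) gives

$$kD_{LB}\kappa_{LB}^2\le L_n(\widehat\beta_{S_0})-L_n(\widehat\beta_S)\le L_n(\beta_{S_0}^*)-L_n(\widehat\beta_S)=\widehat R(w)-\widehat R(\widehat u).$$

By Lemma 3, (8), and (9), the right side is at most

$$\tfrac54\Delta+2D_1r^2<\tfrac56kD_{LB}\kappa_{LB}^2+2D_1c\,\kappa_{LB}^2.$$

This is a contradiction when $c\le D_{LB}/(12D_1)$. The assertion about $\widehat{\mathcal M}$ now follows from Theorem 2. □

**Proof of Corollary 1** The last two proofs use only that one index is added at each step and that (4) holds. Both are true of gSC($m_0$). □

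### 3.3 Proofs of the technical lemmas

**Proof of Lemma 1** Let $g(t)=R(ta)$ with $\|a\|=1$, in either of two cases:

- $a\in\mathbb R^S$ and $|t|\le\delta/(D_X|S|^{1/2})$;
- $S$ is underfitted, $a=e_j$ with $j\notin S$, and $|t|\le D_h$.

In both cases $X^T\beta_S^*+tX^Ta$ stays in the interval of Assumption FY. Dominated convergence gives

$$g'(t)=\mathrm E\big[X^Ta\,\{I(Y\le X^T\beta_S^*+tX^Ta)-\tau\}\big].$$

Condition on $X_S$ in the first case and on $(X_S,X_j)$ in the second. Since $\mathrm E(X^Ta)^2=1$, distinct $t,t'$ in the stated range satisfy

$$f_0\le\frac{g'(t)-g'(t')}{t-t'}\le f_1. \tag{15}$$

Integration yields

$$\frac{f_0}2(t-t')^2\le g(t)-g(t')-g'(t')(t-t')\le\frac{f_1}2(t-t')^2. \tag{16}$$

In the first case $g(0)=g'(0)=0$, so (16) with $t'=0$ proves (i).

In the second case $g'(h_{jS}^*)=0$. Taking $t=0$ and $t'=h_{jS}^*$ gives $-g(h_{jS}^*)\ge f_0(h_{jS}^*)^2/2$, which proves the first bound in (ii). For the second, take $j$ from Assumption LB, so that $|g'(0)|>\kappa_{LB}$. Put $t=-g'(0)/f_1$. By (15), $|t|\le|h_{jS}^*|\le D_h$. Then (16) with $t'=0$ gives $G_S\ge-g(t)\ge g'(0)^2/(2f_1)\ge\kappa_{LB}^2/(2f_1)$. □

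**Proof of Lemma 2** Let $s=|S|$. Fix a nonzero, nonrandom $u$ that lies in $\mathbb R^S$ or equals $v$, and put

$$Z_i=\frac r{\|u\|}\big\{\rho_\tau(Y_i-X_i^T\beta_S^*-X_i^Tu)-\rho_\tau(Y_i-X_i^T\beta_S^*)\big\}.$$

The Lipschitz property gives $\mathrm EZ_i^2\le r^2$. Together with (5) and (10), it also gives $|Z_i|\le D_Xs^{1/2}r\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathrm E\,e^{\pm(Z_i-\mathrm EZ_i)}\le e^{r^2}$. Markov's inequality now yields

$$\mathrm P\big(|\widehat R(u)-R(u)|>5r\|u\|\big)=\mathrm P\Big(\Big|\sum_{i=1}^n(Z_i-\mathrm EZ_i)\Big|>5nr^2\Big)\le2e^{-4nr^2}=2p_n^{-4s}. \tag{17}$$

In the unit ball of $(\mathbb R^S,\|\cdot\|)$, choose a maximal set of points at mutual distances greater than $1/n$. By comparison of volumes, this net has at most $(2n+1)^s$ points. Adding $v$ and $w$ gives at most $(2n+3)^s\le n^{2s}$ points, and there are at most $p^s$ sets of size $s$.

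Let $\Omega_n$ be the event that $|\widehat R(u)-R(u)|\le5r\|u\|$ at all these points, for all $S$. By (17),

$$\mathrm P(\Omega_n^c)\le\sum_{s\ge1}2p_n^{3s}p_n^{-4s}=\frac2{p_n-1}.$$

Any $u$ in the unit ball lies within $1/n$ of a net point $u'$. By (5), replacing $u$ with $u'$ changes each of $R$ and $\widehat R$ by at most $D_Xs^{1/2}/n\le D_Xr^2$. Also $5r\|u'\|\le5r\|u\|+5r^2$, because $1/n\le r$. Since $D_X\ge1$, (11) follows. □

**Proof of Lemma 3** Let $t=40r/f_0$. As $t\le D_1r$, (10) shows that Lemma 1(i) applies to vectors of norm $t$. For $u\in\mathbb R^S$ with $\|u\|\ge t$, convexity gives

$$R(u)\ge\frac{\|u\|}{t}\,R\Big(\frac{tu}{\|u\|}\Big)\ge\frac{f_0t}{2}\|u\|=20r\|u\|.$$

For $\|u\|<t$ we have $R(u)\ge0$. In both cases,

$$R(u)\ge20r(\|u\|-t)=20r\|u\|-\frac{800}{f_0}r^2\qquad(u\in\mathbb R^S). \tag{18}$$

Combining (18) with (11), we obtain

$$\widehat R(u)\ge15r\|u\|-D_1r^2\qquad(u\in\mathbb R^S,\ \|u\|\le1). \tag{19}$$

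Take $u=\widehat u/\max(1,\|\widehat u\|)$. Since $\widehat R(\widehat u)\le\widehat R(0)=0$, convexity gives $\widehat R(u)\le0$. By (19) and (10), $\|u\|\le D_1r<1$. Hence $u=\widehat u$, and (19) gives both bounds in (12).

Finally, (18) shows that $5r\|w\|\le R(w)/4+200r^2/f_0$. Thus (11) gives $\widehat R(w)\le\frac54R(w)+D_1r^2$. Since $R(w)=L(\beta_{S_0}^*)-L(\beta_S^*)\le\Delta$, this proves (13). □

## 4 Conclusions

The three theorems of Honda and Lin (2023) follow from the deviation bound (11) and convexity. The validity of the stopping rule, the longest part of their proof, reduces to comparing the enlarged fit with the true coefficient. The argument needs fewer assumptions and gives an explicit probability bound at each sample size. It relies on the factor $|S_k|$ in the threshold (3), and does not address stopping rules without that factor.
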